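# The gain from optimal placement of controllable loads in stochastic lossy transport networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zocca and Zwart showed that, in a large lossy network with i.i.d. fluctuations, $k$ randomly placed controllable loads with equal shares give $\frac12+\frac1{2k}$ times the expected loss of a single one. We determine, up to constant factors, the fraction of the term $\frac1{2k}$ that optimal placement and optimal load sharing are guaranteed to remove, for $k\ge2$. On networks of treewidth at most $w$, with $w\ge2$, this worst-case gain has order $\log\min\{k,w\}/w$. On planar networks with at most $n\ge4k$ nodes the same formula holds with $\log(n/k)$ in place of $w$. It extends to networks excluding a fixed clique $K_h$, $h\ge5$, as a minor, with constants depending on $h$. For fixed $k$, the worst-case gain on a minor-closed class therefore has order $1$, $1/\log n$ or $1/n$. The guarantees allow arbitrary positive line weights and any fluctuations that are non-negatively correlated with the total mismatch. The matching examples have i.i.d. fluctuations.

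## 1. Introduction

In a power grid, random deviations of supply and demand must be absorbed somewhere, and the flows that carry them there dissipate energy. The operator cannot choose the routes of these flows. It can choose where to install batteries and other controllable loads, and which share of the imbalance each of them takes.

Zocca and Zwart [1], extending their two-battery analysis [2], proposed a tractable model of this situation. They found the optimal shares for a given set of controllable loads. They also averaged the loss over all placements of $k$ loads with equal shares. For i.i.d. fluctuations on a large network, this average is $\frac12+\frac1{2k}$ times its value at $k=1$, whatever the graph. The first term remains even if every node is controllable. The second is the price of having only $k$ devices.

The question of this paper is how far that price can be lowered by choosing both the locations and the shares optimally. We call the fraction that can be removed the *gain*. On a large star the gain is close to one, and on a large complete graph it is close to zero. Neither graph resembles a power grid, which is typically close to a tree or to a planar graph. We therefore ask what the topology alone guarantees, when the line weights and the variances are arbitrary.

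We determine the order of this guarantee. With treewidth $w$ it is $\log\min\{k,w\}/w$, independently of the size of the network. For planar networks with $n$ nodes, whose treewidth can be of order $\sqrt n$, the role of $w$ is played by $\log(n/k)$. Thus the limiting law of [1] cannot be improved on planar networks, even by optimal design, but for fixed $k$ the limit is approached only logarithmically in $n$. The same holds for every larger minor-closed class other than the class of all graphs.

Storage placement has been studied in other models, see e.g. [3]. The objective considered here is also the stationary mean hitting time of a set by a reversible Markov chain. Its minimization is treated algorithmically in [4], and a related quadrature problem on graphs is studied in [5]. The closest earlier bound comes from the spanning forest formula of Avena and Gaudillière [6]. It implies a gain of at least $(k-1)/(n-1)$, which for i.i.d. fluctuations also follows from [1]. That formula depends only on the spectrum, and for fixed $k$ the gain it certifies tends to zero even on stars. We know of no better earlier guarantee for the classes studied here.

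For excluded minors we build on the method of Biswal, Lee and Rao [7] and of Kelner, Lee, Price and Teng [8], who bound Laplacian eigenvalues using multicommodity flows, padded partitions and crossing inequalities; see [9] for recent progress. We add two ingredients. One is a negatively correlated sampling rule that collects a saving from many scales at once. The other is a walk that turns a family of crossing paths into nodes of low resistance.

The paper is organized as follows. Section 2 describes the model and Section 3 states the main results. Section 4 derives the guarantees from two propositions. Section 5 treats radial networks and hitting times. Section 6 constructs the matching examples and Section 7 concludes. The remaining proofs are in the appendices.

## 2. Model description

Let $G=(V,E)$ be a connected graph with weights $\beta_e>0$ and weighted Laplacian $L$. For vectors whose entries sum to zero, write $\langle y,y'\rangle=y^TL^+y'$ and $\|y\|^2=\langle y,y\rangle$. For $\phi\in\mathbb R^V$ and $f\in\mathbb R^E$ put
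$$\mathcal E(\phi)=\phi^TL\phi,\qquad \mathcal D(f)=\sum_{e}f(e)^2/\beta_e .$$
We use two classical facts. The first is the inequality
$$(y^T\phi)^2\le\|y\|^2\,\mathcal E(\phi). \tag{1}$$
The second is Thomson's principle: if a flow with divergence $y$ has absolute value at most $f(e)$ on each edge $e$, then $\|y\|^2\le\mathcal D(f)$.

Logarithms are to base 2 unless indicated. The letters $c,C$ denote positive absolute constants, and $c_h,C_h$ positive constants depending only on $h$. Their values may change between occurrences.

### 2.1 Excess loss and gain

As in [1], the fluctuations form a centered random vector $\omega$ with covariance matrix $\Sigma$, and $\sigma^2=\mathbf 1^T\Sigma\mathbf 1>0$. Node $v$ absorbs the share $\alpha_v\in\mathbb R$ of the total mismatch $\mathbf 1^T\omega$, where $\mathbf 1^T\alpha=1$. The expected loss due to the fluctuations is
$$H(\alpha)=\tfrac12\,\mathbb E\|\omega-(\mathbf 1^T\omega)\alpha\|^2 .$$
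Let $\pi=\Sigma\mathbf 1/\sigma^2$, which is the optimal control when all nodes are controllable [1]. Since $\omega-(\mathbf 1^T\omega)\pi$ is uncorrelated with $\mathbf 1^T\omega$,
$$H(\alpha)=H(\pi)+\tfrac{\sigma^2}2\|\alpha-\pi\|^2 .$$

By a *network* we mean a triple $(G,\beta,\Sigma)$ for which $\pi$ is non-negative and has at least two positive entries. Non-negativity says that each fluctuation is non-negatively correlated with the total mismatch. It holds, for instance, for independent fluctuations with arbitrary variances.

For a non-empty set $B\subseteq V$ of controllable nodes, define
$$T(B)=\min\{\|\alpha-\pi\|^2:\ \mathbf 1^T\alpha=1,\ \operatorname{supp}\alpha\subseteq B\},\qquad T_k=\min_{1\le|B|\le k}T(B).$$
Let $e_v$ be the unit vector at $v$, and put
$$x_v=e_v-\pi,\qquad \mathcal K=\sum_v\pi_v\|x_v\|^2>0 .$$
If $k$ locations are drawn independently from $\pi$ and given equal shares, then $\|\alpha-\pi\|^2$ has mean $\mathcal K/k$. The *gain* of optimal design over this benchmark is
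$$g_k=1-\frac{kT_k}{\mathcal K}\in[0,1].$$

For independent fluctuations $H(\pi)=\sigma^2\mathcal K/2$, and a single load drawn from $\pi$ has mean loss $\mathcal H_1=\sigma^2\mathcal K$. Hence
$$\min_{|\operatorname{supp}\alpha|\le k}\frac{H(\alpha)}{\mathcal H_1}=\frac12+\frac{1-g_k}{2k}. \tag{2}$$
So $g_k$ measures exactly how far the scaling law of [1] can be improved.

### 2.2 Basic properties

The two statements of this subsection are not new. They are proved in Appendix A for completeness.

**Lemma 1 (Potential of a controllable set).** *Let $u_B$ vanish on $B$ and satisfy $Lu_B=\pi$ on $V\setminus B$. Then $u_B\ge0$, the optimal shares on $B$ are $\pi-Lu_B\ge0$, and $T(B)=\pi^Tu_B=\mathcal E(u_B)$. Moreover,*
$$(\pi^T\phi)^2\le T(B)\,\mathcal E(\phi)\quad\text{for every }\phi\text{ vanishing on }B. \tag{3}$$

In particular, forbidding negative shares would not change any of our results. The next bound is the consequence of [6] mentioned in the introduction.

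**Proposition 2 (Arbitrary topology).** *Every network with $n\ge k$ nodes has $g_k\ge(k-1)/(n-1)$. Equality holds for the complete graph with unit weights and i.i.d. fluctuations.*

Both $T_k$ and $\mathcal K$ are continuous in $\pi$. When proving lower bounds on $g_k$ we may therefore assume that all entries of $\pi$ are positive.

## 3. Scaling properties of the optimal expected loss

For $k,\kappa\ge2$ put
$$\Psi(k,\kappa)=\frac{\log\min\{k,\kappa\}}{\kappa}.$$
Our first result concerns tree-like networks.

**Theorem 3 (Bounded treewidth).** *Let $k,w\ge2$ be integers.*

*(a) Every network of treewidth at most $w$ has $g_k\ge c\,\Psi(k,w)$.*

*(b) Some network of treewidth at most $w$ with i.i.d. fluctuations has $g_k\le C\,\Psi(k,w)$.*

The guarantee grows logarithmically with the number of devices and saturates, in order of magnitude, once $k$ reaches $w$. For planar networks and fixed $k$, Theorem 3 gives only a gain of order $n^{-1/2}$. The true worst case is much larger.

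**Theorem 4 (Planar networks and excluded minors).** *Let $k\ge2$, $n\ge4k$ and $h\ge5$, and put $\kappa=\log(n/k)$.*

*(a) Every network with at most $n$ nodes and no $K_h$ minor has $g_k\ge c_h\Psi(k,\kappa)$.*

*(b) Some planar network with at most $n$ nodes and i.i.d. fluctuations has $g_k\le C\,\Psi(k,\kappa)$.*

For $k\le\kappa^2$, the example in (b) is a square grid with unit weights. Together, the two theorems cover all minor-closed classes.

**Corollary 5 (Three regimes).** *Fix $k\ge2$ and a minor-closed class $\mathcal C$ containing a graph with an edge. Let $g(n)$ be the infimum of $g_k$ over networks with at most $n$ nodes whose graph lies in $\mathcal C$. As $n\to\infty$,*
$$g(n)=\begin{cases}\Theta(1)&\text{if }\mathcal C\text{ omits some planar graph},\\ \Theta(1/\log n)&\text{if }\mathcal C\text{ contains all planar graphs but not all graphs},\\ (k-1)/(n-1)&\text{if }\mathcal C\text{ contains all graphs}.\end{cases}$$

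*Proof.* Graphs excluding a fixed planar minor have bounded treewidth [10], so the first case follows from Theorem 3(a). In the second case $\mathcal C$ excludes some $K_h$, and Theorem 4 applies. The third case is Proposition 2. ∎

## 4. Separators and hubs

Throughout this section $\pi$ is positive. The guarantees rest on a trade-off. If the parts of a network are poorly connected to each other, spreading the devices evenly over the parts beats independent sampling. If they are well connected, the topology forces the existence of nodes that can serve many others cheaply. We now define quantities for the two alternatives.

For real $r>1$, call $S\subseteq V$ an *$r$-separator* if every component of $G-S$ has $\pi$-mass at most $1/r$. Such a set is non-empty, and $S=V$ is allowed. Put
$$P_r=\max\{T(S):\ S\text{ is an }r\text{-separator}\}.$$
There is no restriction on the size of $S$.

Fix $\varepsilon=1/48$. An *$(N,Q)$-hub system* is a set of nodes $s$, each with a weight $m_s>0$ and a probability vector $\rho_s$, such that
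$$\sum_sm_s\ge1-\varepsilon,\qquad\sum_sm_s\rho_s\le\pi,\qquad\rho_s\le N\pi, \tag{H1}$$
$$\sum_sm_s\|e_s-\rho_s\|^2\le NQ, \tag{H2}$$
$$\Big\|\sum_sm_s(e_s-\rho_s)\Big\|^2\le Q. \tag{H3}$$
Inequalities between vectors are entrywise. One should think of hub $s$ as serving the portion $m_s\rho_s$ of $\pi$. The conditions remain true if $N$ or $Q$ is increased.

The first proposition holds on every graph and is proved in Appendix B.

**Proposition 6 (From hubs to gain).** *Let $k,\kappa\ge2$, $a\ge1$ and $b=\min\{k,\kappa\}$. Suppose that for every $r\in[6k/b,6k]$ the network has an $(a\kappa r,aP_r)$-hub system. Then $g_k\ge c\,a^{-2}\Psi(k,\kappa)$.*

The topology enters through the second proposition, proved in Appendix C.

**Proposition 7 (Existence of hubs).** *Let $r>1$.*

*(a) A network of treewidth at most $w$, where $w\ge2$, has a $(72wr,P_r)$-hub system.*

*(b) A network with at most $n$ nodes and no $K_h$ minor has a $\big(C_hr\log(2+n/r),\,C_hP_r\big)$-hub system in which, moreover, $\rho_s\le C_hr\pi$ for every hub $s$.*

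Theorem 3(a) follows by taking $\kappa=w$ and $a=72$. For Theorem 4(a), note that $r\ge6k/b\ge k/\kappa$ implies $\log(2+n/r)\le\log(2+\kappa2^\kappa)\le2\kappa$. Proposition 6 then applies with $a$ depending only on $h$.

## 5. Extensions

The two results of this section are proved in Appendix D.

### 5.1 Radial networks

The constant in Theorem 3(a) is small. On trees a direct argument gives useful constants.

**Proposition 8 (Trees).** *If $G$ is a tree, then $T_k\le\mathcal K/(2k-1)$ for every $k\ge1$, and this bound can be achieved with shares that are multiples of $1/k$. For every $k$ there is a star with independent fluctuations and $T_k\ge\mathcal K/(4k-2)$.*

For large $k$, the worst-case gain on radial networks thus lies between about $1/2$ and $3/4$.

### 5.2 Hitting times

For positive $\pi$, consider the reversible chain that jumps from $u$ to $v$ at rate $\beta_{uv}/\pi_u$. By Lemma 1, $T(B)$ is the mean hitting time of $B$ from stationarity, and $\mathcal K=\sum_v\pi_vT(\{v\})$ is Kemeny's constant. Theorems 3 and 4 therefore compare the best set of $k$ targets with $\mathcal K/k$.

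Proposition 7 also gives a bound in terms of the relaxation time $t_{\rm rel}=\max_\phi\operatorname{Var}_\pi(\phi)/\mathcal E(\phi)$, where $\phi$ ranges over non-constant functions.

**Corollary 9 (An easily reached state).** *If $G$ has $n$ nodes and no $K_h$ minor, then for all positive $\beta$ and $\pi$ some node $s$ has $T(\{s\})\le C_h\,t_{\rm rel}\log n$. The factor $\log n$ is necessary for square grids.*

## 6. Extremal examples

We now prove Theorems 3(b) and 4(b). The aim is to build networks in which no node is much more useful than a typical one.

### 6.1 Blocks and gluing

For $d>0$ and $q\ge2$, a *$(d,q)$-block* is a network with i.i.d. fluctuations and $n_0\ge d$ nodes in which every node $v$ admits a function $\psi_v:V\to[0,1]$ with
$$\psi_v(v)=1,\qquad\mathcal E(\psi_v)\le1/d,\qquad\pi^T\psi_v\le1/(qd).$$

Given a block, a probability vector $\nu$ on it and $k\ge q$, define a new network with i.i.d. fluctuations as follows. If $k=q$, take the block itself. If $k>q$, take $M=\lceil k/q\rceil$ copies of the block and one new node $o$. Join $o$ to each copy of each $v\in\operatorname{supp}\nu$ by an edge of weight $\nu_v$.

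**Lemma 10.** *Suppose that $k=q$, or that $k>q\ge d^2$. Then the new network has $kT_k\ge d-6$ and*
$$g_k\le\frac{\mathcal K-d+\|\nu-\pi\|^2+7}{\mathcal K},$$
*where the right-hand side is computed in the block.*

*Proof.* For the first claim we may assume $d\ge6$. Let $|B|\le k$. On each copy put $\phi=1-\max\psi_v$, where the maximum is over the nodes of $B$ in that copy and is zero if there are none. Put $\phi(o)=0$. Then $\phi$ vanishes on $B$. Comparing edge by edge gives $\mathcal E(\max\psi_v)\le\sum\mathcal E(\psi_v)$.

If $k=q$, then $\mathcal E(\phi)\le k/d$ and $\phi$ has mean at least $1-1/d$. If $k>q$, then $k/q\le M\le2k/q$, so
$$\mathcal E(\phi)\le \frac kd+M\le\frac kd\Big(1+\frac2d\Big),$$
and $\phi$ has mean at least $(1-1/n_0)(1-k/(Mqd))\ge(1-1/d)^2$. In both cases (3) gives
$$kT(B)\ge\frac{d(1-1/d)^4}{1+2/d}\ge d-6 .$$

Let $\mathcal K'$ be the value of $\mathcal K$ in the new network. If $k>q$, then $\mathcal K'$ is at most the average of $\|e_v-e_o\|^2$, because a mean minimizes the mean squared distance. Send a unit flow from $v$ to $\nu$ inside its copy, and then to $o$. The second part has energy $\sum_u\nu_u=1$. Averaging over $v$ gives $\mathcal K'\le\mathcal K+\|\nu-\pi\|^2+1$, which also holds if $k=q$. The bound on $g_k=1-kT_k/\mathcal K'$ follows. ∎

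### 6.2 Thickened trees: proof of Theorem 3(b)

Since $g_k\le1$, we may assume $w\ge6$. Put $p=\lfloor w/2\rfloor$, $q=\min\{k,p^2\}$ and $d=p/3$. Take a rooted binary tree with $q$ nodes and depth at most $\log q$, and let $L_0$ be its unweighted Laplacian.

Replace each tree node by a group of $p$ nodes. Join adjacent groups completely by edges of weight $p^{-2}$. Inside a group whose tree node has degree $j<3$, join all pairs by edges of weight $(3-j)p^{-2}$.

Every weighted degree is at most $3/p$, so the indicators $\psi_v=e_v$ show that this is a $(d,q)$-block. Its treewidth is at most $2p-1$. After gluing with $\nu=\pi$, the treewidth is at most $2p\le w$.

On functions that sum to zero on each group, $L$ acts as multiplication by $3/p$. On functions that are constant on each group, it acts as $L_0/p$. Therefore
$$\mathcal K=\frac{\operatorname{tr}L^+}{pq}=\frac{p-1}3+\frac{\operatorname{tr}L_0^+}{q}.$$
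The last term is the value of $\mathcal K$ for the tree. It is at most the mean resistance to the root, hence at most $\log q$. Lemma 10 gives
$$g_k\le\frac{3(\log q+7)}{p-1}\le C\,\Psi(k,w).\qquad∎$$

### 6.3 Grids: proof of Theorem 4(b)

Put $p=\lfloor\sqrt{n/k}\rfloor\ge2$ and $q=\min\{k,\kappa^2\}$. Take the $p\times p$ grid with unit weights. We use the familiar fact that points of a planar lattice have logarithmically small capacity, keeping track of the second-order term.

The Laplacian eigenvalues $\mu_0,\dots,\mu_{p-1}$ of the path on $p$ nodes satisfy $4i^2\le p^2\mu_i\le10i^2$. With $\lambda_{ij}=p^2(\mu_i+\mu_j)$ we have $\mathcal K=\sum_{(i,j)\ne(0,0)}1/\lambda_{ij}$. Grouping the terms by $\max\{i,j\}$ gives
$$c\log p\le\mathcal K\le\log p .$$

Let $\Gamma=(L+qp^{-2}I)^{-1}$ and $\psi_v=\Gamma(\cdot,v)/\Gamma(v,v)$. The maximum principle gives $0\le\psi_v\le1$. From the definition of $\Gamma$,
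$$\mathcal E(\psi_v)\le\frac1{\Gamma(v,v)},\qquad\pi^T\psi_v=\frac1{q\,\Gamma(v,v)} .$$

By reflection, $\Gamma(v,v)$ is a sum of four non-negative entries of the corresponding resolvent on the $2p\times2p$ torus, one of which is diagonal. Each of $\mu_1,\dots,\mu_{p-1}$ is a double eigenvalue of the cycle of length $2p$. Computing the diagonal entry as a normalized trace yields
$$\Gamma(v,v)\ge d:=\sum_{i,j=1}^{p-1}\frac1{\lambda_{ij}+q}.$$
Since $d\le\mathcal K\le\log p\le\kappa$, the grid is a $(d,q)$-block, and $q\ge d^2$ whenever $q<k$. Moreover,
$$\mathcal K-d\le2\sum_{i\ge1}\frac1{4i^2}+\sum_{l\ge1}2l\min\Big\{\frac1{4l^2},\frac q{16l^4}\Big\}\le C\log q .$$

Let $\nu$ be uniform on the first column. The horizontal flow from $\pi$ to $\nu$ is at most $1/p$ on each of fewer than $p^2$ edges, so $\|\nu-\pi\|^2\le1$. The glued network is planar, because the first column lies on the outer face. If $k>q$, then $q\ge4$, and this network has at most $(2k/q)(n/k)+1\le n$ nodes. Lemma 10 gives
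$$g_k\le C\,\frac{\log q}{\log p}\le C\,\Psi(k,\kappa).\qquad∎$$

## 7. Concluding remarks

The scaling law for random placement is the same on all graphs, but the room for improving it depends on the topology. By (2) and Corollary 5, for fixed $k\ge2$ the coefficient of $1/k$ can be lowered uniformly over a minor-closed class exactly when that class omits a planar graph.

These are worst-case statements about the excess loss, and a particular network may offer a much larger gain. We have not optimized the constants. The exact constant for trees, which Proposition 8 locates within a factor of two, is left open. So is the case in which $\Sigma\mathbf 1$ has negative entries.

## Appendix A. Properties of the excess loss

*Proof of Lemma 1.* If $\alpha$ is supported on $B$ and $\phi$ vanishes on $B$, then $\pi^T\phi=(\pi-\alpha)^T\phi$. So (1) gives (3). The vector $\alpha=\pi-Lu_B$ is feasible and has $\|\alpha-\pi\|^2=\mathcal E(u_B)=\pi^Tu_B$. Taking $\phi=u_B$ in (3) shows that it is optimal. The maximum principle gives $u_B\ge0$. Hence $Lu_B\le0$ on $B$, and $\alpha\ge0$. ∎

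*Proof of Proposition 2.* We derive the spectral bound of [6] by volume sampling, as in [11]. Let $X=(\langle x_u,x_v\rangle)_{u,v}$. For $|B|=k$, the principal submatrix $X_B$ satisfies
$$\det(X_B+t\mathbf 1\mathbf 1^T)=\det X_B+tD_B,$$
where $D_B>0$ is the Gram determinant of the differences between one point of $\{x_v:v\in B\}$ and the others. The squared distance from the origin to the affine hull of these points is $T(B)=\det X_B/D_B$.

The matrix $\big(\sqrt{\pi_u\pi_v}\,(X_{uv}+t)\big)$ has eigenvalues $t,\theta_1,\dots,\theta_{n-1}$, where the $\theta_i>0$ do not depend on $t$ and sum to $\mathcal K$. Let $s_j$ be their $j$-th elementary symmetric polynomial. Summing the principal minors of order $k$ gives
$$\sum_{|B|=k}\Big(\prod_{v\in B}\pi_v\Big)(\det X_B+tD_B)=s_k+ts_{k-1}.$$
Thus $T_k\le s_k/s_{k-1}$. By Newton's inequalities, this is at most $\frac{n-k}{k(n-1)}\mathcal K$.

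On the complete graph, $\|y\|^2=y^Ty/n$. So $nT_k=1/k-1/n$ and $n\mathcal K=1-1/n$, which gives equality. ∎

## Appendix B. Proof of Proposition 6

A kernel $A:V\times V\to\mathbb R$ acts on $L^2(\pi)$ by $(Af)(u)=\sum_vA(u,v)f(v)\pi_v$. In this appendix, products of kernels, the identity $I$ and the order $\preceq$ refer to these operators. Call a symmetric kernel *$r$-admissible* if $0\preceq A\preceq I$ and $A(v,v)\le r$ for all $v$. Then $|A(u,v)|\le r$ for all $u,v$. Define
$$\tau(A)=\sum_{u,v}\pi_u\pi_vA(u,v)\langle x_u,x_v\rangle,\qquad\Phi_r=\max\{\tau(A):A\text{ is }r\text{-admissible}\}.$$
The function $\Phi_r$ is non-negative and non-decreasing. Rescaling a kernel shows that $\Phi_{tr}\le t\Phi_r$ for $t\ge1$.

For a function $f$ put $x(f)=\sum_v\pi_vf(v)x_v$. Then $x(\mathbf 1)=0$ and $\tau(f\otimes f)=\|x(f)\|^2$.

**Lemma 11 (Negatively correlated sampling).** *For $k\ge2$, we have $\Phi_k\le162\,g_k\mathcal K$.*

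*Proof.* We draw half of the nodes independently and tilt the law of the other half against them. The tilt is a variant of a Riesz product.

Let $A$ attain $\Phi_k$, let $\Pi$ be the projection onto functions of mean zero, and put $t=\Pi A\Pi/(4k)$. Then
$$0\preceq t\preceq\frac I{4k},\qquad|t(u,v)|\le1,\qquad\sum_u\pi_ut(u,v)=0,\qquad\tau(t)=\frac{\Phi_k}{4k}.$$
The operator inequality $t^2\preceq t/(4k)$ also gives $\sum_u\pi_ut(u,v)^2\le1/(4k)$. Define
$$z(u,v)=\sqrt{1-t(u,v)^2}+\mathrm i\,t(u,v),\qquad c_v=\sum_u\pi_uz(u,v).$$
Then $|z(u,v)|=1$, and $c_v$ is real with $1-1/(4k)\le c_v\le1$.

Put $k_1=\lfloor k/2\rfloor$ and $k_2=k-k_1$. Draw $X_1,\dots,X_{k_1}$ independently from $\pi$, and set
$$F(v)=c_v^{\,1-k_1}\operatorname{Im}\prod_{j=1}^{k_1}z(X_j,v).$$
Since $c_v^{k_1-1}\ge7/8$, we have
$$|F(v)|\le8/7,\qquad\mathbb E[F(v)\mid X_j]=t(X_j,v),\qquad\mathbb EF(v)=0. \tag{4}$$

We next bound the covariance of $F$. Entrywise,
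$$z(u,v)-1=\mathrm i\,t(u,v)-\sum_{l\ge1}a_l\,t(u,v)^{2l},\qquad a_l\ge0,\quad\sum_la_l=1 .$$
By the Schur product theorem, entrywise multiplication by a positive semidefinite kernel with diagonal at most one preserves the bounds $0\preceq\cdot\preceq I/(4k)$. So every entrywise power of $t$ has operator norm at most $1/(4k)$. Hence the kernel $z(u,v)-1$ has norm at most $1/(2k)$ on complex $L^2(\pi)$.

Fix a real function $f$, and let $Z=\sum_v\pi_vf(v)F(v)$. Obtain $Z_j$ from $Z$ by replacing the factor $z(X_j,v)$ by $1$. Then
$$Z-Z_j=\operatorname{Im}\sum_v(z(X_j,v)-1)\,U_j(v)f(v)\,\pi_v,$$
where $U_j$ is independent of $X_j$ and $|U_j|\le8/7$. The Efron–Stein inequality [12] gives
$$\mathbb EZ^2=\operatorname{Var}Z\le\sum_j\mathbb E(Z-Z_j)^2\le k_1\frac{(8/7)^2}{4k^2}\sum_v\pi_vf(v)^2\le\frac1k\sum_v\pi_vf(v)^2 .$$
Together with (4), this shows that $\frac k2\mathbb E[F\otimes F]$ is $k$-admissible. Consequently
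$$\mathbb E\|x(F)\|^2\le2\Phi_k/k. \tag{5}$$

Given the $X_j$, draw $Y_1,\dots,Y_{k_2}$ independently from the probabilities
$$\pi_v\Big(1-\tfrac19\big(F(v)-\pi^TF\big)\Big).$$
By (4), these are non-negative and each $Y_l$ has unconditional law $\pi$. The conditional mean of $x_{Y_l}$ is $-x(F)/9$. Thus (4) and (5) give
$$\mathbb E\langle x_{X_j},x_{Y_l}\rangle=-\frac{\Phi_k}{36k},\qquad\mathbb E\langle x_{Y_l},x_{Y_{l'}}\rangle\le\frac{2\Phi_k}{81k}\quad(l\ne l').$$

Give each of the $k$ draws the share $1/k$. Since $k_1k_2\ge2k^2/9$ and $k_2(k_2-1)\le k^2/4$,
$$k^2T_k\le\mathbb E\Big\|\sum_jx_{X_j}+\sum_lx_{Y_l}\Big\|^2\le k\mathcal K-\frac{k\Phi_k}{81}+\frac{k\Phi_k}{162}.$$
Dividing by $k$ proves the lemma. ∎

The next lemma shows that the contributions of separators at different scales add up, even when the separators are not nested.

**Lemma 12 (Adding a scale).** *For $r\ge1$, we have $\Phi_{15r}\ge\Phi_r+rP_{6r}$.*

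*Proof.* Let $A$ attain $\Phi_r$ and let $S$ attain $P_{6r}$. Let $U_i$ be the components of $G-S$, with indicators $\mathbf 1_i$. The kernel $M=6r\sum_i\mathbf 1_i\otimes\mathbf 1_i$ is $6r$-admissible. Put $f_i=(I-A)\mathbf 1_i$ and
$$A'=A+(I-A)M(I-A)=A+6r\sum_if_i\otimes f_i .$$
Then $0\preceq A'\preceq A+(I-A)^2\preceq I$. Since $AMA\preceq A$,
$$A'(v,v)\le A(v,v)+2M(v,v)+2(AMA)(v,v)\le15r .$$
So $A'$ is $15r$-admissible.

We have $|A\mathbf 1_i|\le r\pi(U_i)\le1/6$ everywhere. Hence $\pi^Tf_i\le1/3$, and $f_i-\pi^Tf_i\ge1/2$ on $U_i$. Let $\phi_i$ equal $u_S$ on $U_i$ and zero elsewhere. Then $\phi_i\ge0$, $\mathcal E(\phi_i)=\pi^T\phi_i$ and
$$x(f_i)^T\phi_i=\sum_v\pi_v\phi_i(v)\big(f_i(v)-\pi^Tf_i\big)\ge\tfrac12\pi^T\phi_i .$$
By (1), $\|x(f_i)\|^2\ge\frac14\pi^T\phi_i$. Summing over $i$ gives $\tau(A')\ge\Phi_r+\frac32rT(S)$. ∎

**Lemma 13 (Using the hubs).** *If an $(N,Q)$-hub system exists with $N\ge k\ge2$, then*
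$$\mathcal K\le C\Big(NQ+\frac Nk\,g_k\mathcal K\Big).$$

*Proof.* Consider the kernel $A(u,v)=\sum_sm_s\rho_s(u)\rho_s(v)/(\pi_u\pi_v)$. By (H1), its diagonal is at most $N$, and its quadratic form satisfies
$$0\le\sum_sm_s(\rho_s^Tf)^2\le\sum_v\pi_vf(v)^2 .$$
So it is $N$-admissible, and $\sum_sm_s\|\rho_s-\pi\|^2=\tau(A)\le\Phi_N$.

Let $\pi'=\pi+\sum_sm_s(e_s-\rho_s)$. This is a probability vector, and $\|\pi'-\pi\|^2\le Q$ by (H3). It is the sum of $\sum_sm_se_s$ and a non-negative vector that is bounded by $\pi$ and has mass at most $\varepsilon$. The triangle inequality, Cauchy–Schwarz and (H2) give
$$D:=\sum_v\pi'_v\|x_v\|\le\sqrt{NQ}+\sqrt{\Phi_N}+\sqrt{\varepsilon\mathcal K}.$$

Choose a node $o$ with $\|x_o\|\le D$. Then $D':=\sum_v\pi'_v\|e_v-e_o\|\le2D$. If $D'=0$, take $\alpha=e_o=\pi'$. Otherwise we use Maurey's empirical method [13]. Draw $v_1,\dots,v_{k-1}$ independently with probabilities $\pi'_v\|e_v-e_o\|/D'$, and put
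$$\alpha=e_o+\frac{D'}{k-1}\sum_{j=1}^{k-1}\frac{e_{v_j}-e_o}{\|e_{v_j}-e_o\|}.$$
This vector sums to one and has at most $k$ non-zero entries. Its mean is $\pi'$, and $\mathbb E\|\alpha-\pi'\|^2\le D'^2/(k-1)\le8D^2/k$. Therefore
$$(1-g_k)\mathcal K=kT_k\le kQ+8D^2\le25NQ+24\Phi_N+24\varepsilon\mathcal K .$$
Finally, $24\varepsilon=1/2$, and $\Phi_N\le162(N/k)g_k\mathcal K$ by Lemma 11. ∎

*Proof of Proposition 6.* Let $\ell=1+\lfloor\log_{15}\sqrt b\rfloor$, so that $c\log b\le\ell\le\sqrt b$. For $0\le j<\ell$ put $r_j=15^jk/b$, which lies in $[1,k/\sqrt b]$. Lemmas 12 and 11 give
$$\sum_{j<\ell}r_jP_{6r_j}\le\Phi_{15k}\le15\Phi_k\le Cg_k\mathcal K .$$
So some $r=6r_j$ satisfies $rP_r\le Cg_k\mathcal K/\ell$. For this $r$, the parameters $N=a\kappa r$ and $Q=aP_r$ satisfy
$$1\le\frac Nk\le\frac{6a\kappa}{\sqrt b}\le\frac{6a\kappa}\ell,\qquad NQ\le\frac{Ca^2\kappa}\ell\,g_k\mathcal K .$$
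Lemma 13 now gives $\mathcal K\le Ca^2\kappa\,g_k\mathcal K/\ell$, which is the claim. ∎

## Appendix C. Proof of Proposition 7

### C.1 Bounded treewidth

There is an $r$-separator $S$ with $|S|\le(w+1)r$, by the following standard construction. Root a tree decomposition of width at most $w$. Choose a lowest bag whose subtree contains remaining nodes of mass greater than $1/r$. Add that bag to $S$, discard all nodes in the subtree, and repeat. This stops after fewer than $r$ rounds.

The electrical flow with potential $u_S$ is acyclic. Decompose it into weighted paths that follow the current and end in $S$, and add a trivial path of weight $\pi_s$ at each $s\in S$. The starting nodes then have distribution $\pi$.

For $s\in S$, let $m_s$ be the total weight of the paths ending at $s$. Let $m_s\rho_s$ be their starting distribution, and let $f_s\ge0$ be their load on the edges. All paths cross a given edge in the same direction, so
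$$\sum_s\mathcal D(f_s)\le\mathcal D\Big(\sum_sf_s\Big)=T(S)\le P_r .$$

Put $N=|S|/\varepsilon\le72wr$, and keep as hubs the nodes with $m_s\ge1/N$. The discarded weight is at most $\varepsilon$, and $\rho_s\le\pi/m_s\le N\pi$ for every hub. This gives (H1). Thomson's principle gives $m_s^2\|e_s-\rho_s\|^2\le\mathcal D(f_s)$, hence (H2). Applied to the sum of the retained flows, it gives (H3). ∎

### C.2 Excluded minors

We use two published results.

* **Mader's theorem** [14]. For every graph $F$ there is a number $d$ such that every graph containing no subdivision of $F$ has at most $d$ times as many edges as nodes. In particular, graphs with no $K_h$ minor have bounded degeneracy, and hence chromatic number at most some $\chi_h$.
* **Padded partitions** ([15]; see [16, Theorem 3]). There is $\eta_h>0$ with the following property. Give a graph with no $K_h$ minor positive edge lengths, and let $\Delta>0$. Then there is a random partition of its nodes into clusters of diameter at most $\Delta/2$ in the shortest-path metric, such that each closed ball of radius $\eta_h\Delta$ lies in a single cluster with probability at least $1/2$.

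Put $\delta=\varepsilon/5$. Paths below are simple and directed, and may consist of one node. A *routing* is a non-negative weight function $\Lambda$ on paths such that, for all $u,v$, the paths starting at $u$ have total weight at most $\pi_u$, and those from $u$ to $v$ have total weight at most $r\pi_u\pi_v$. Its *load* is $f(e)=\sum_{\gamma\ni e}\Lambda(\gamma)$. Steps 1 and 2 adapt the arguments of [7, 8] to arbitrary $\beta$ and $\pi$.

**Step 1. Some routing has mass at least $1-\delta$ and load satisfying $\mathcal D(f)\le C_hP_r$.**

The routings of mass at least $1-\delta$ form a compact convex set, and
$$\sqrt{\mathcal D(f)}=\max\Big\{\sum_ef(e)\ell_e:\ \ell\ge0,\ \sum_e\beta_e\ell_e^2\le1\Big\}.$$
By the minimax theorem, it suffices to find for each such $\ell$ a routing of mass at least $1-\delta$ with $\sum_ef(e)\ell_e\le C_h\sqrt{P_r}$. By continuity we may assume that $\ell$ is positive.

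Use $\ell$ as edge lengths. Let $\operatorname{rad}(v)$ be the least radius of a closed ball around $v$ with mass greater than $1/r$. Let $\Delta\ge0$ be minimal with $\pi(\operatorname{rad}\le\Delta)\ge1-\delta$. From each $v$ with $\operatorname{rad}(v)\le\Delta$, send mass $\pi_v$ along shortest paths to the nodes of its ball, in proportion to $\pi$. This is a routing with $\sum_ef(e)\ell_e\le\Delta$. It remains to bound $\Delta$, which we may assume positive.

The set $Z=\{\operatorname{rad}\ge\Delta\}$ has mass greater than $\delta$. So for some outcome of the padded partition, the set $Z'$ of nodes in $Z$ whose ball of radius $\eta_h\Delta$ lies in one cluster has mass at least $\delta/2$. Every cluster meeting $Z$ has mass at most $1/r$.

Split the clusters into their connected components, which we call pieces. Balls are connected, so the ball around a node of $Z'$ lies in one piece. Contracting the pieces gives a graph with no $K_h$ minor. Color it properly with $\chi_h$ colors, and choose a color carrying mass at least $\delta/(2\chi_h)$ of $Z'$.

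Let $S$ be the complement of the union of the pieces of that color that meet $Z'$. These pieces are the components of $G-S$, so $S$ is an $r$-separator. The function $\phi=\operatorname{dist}(\cdot,S)$ has $\mathcal E(\phi)\le1$ and $\pi^T\phi\ge\delta\eta_h\Delta/(2\chi_h)$. By (3), $\Delta\le C_h\sqrt{P_r}$.

**Step 2. There is $\zeta_h\in(0,1]$ such that every routing of mass at least $\delta$ satisfies**
$$\operatorname{int}(\Lambda):=\sum_{\gamma\cap\gamma'\ne\emptyset}\Lambda(\gamma)\Lambda(\gamma')\ge\frac{\zeta_h}r. \tag{6}$$
The sum is over ordered pairs of paths with a common node, including $\gamma=\gamma'$.

Draw $u_1,\dots,u_M,v_1,\dots,v_M$ independently from $\pi$. Then, independently for each pair $(i,j)$, choose the path $\gamma$ from $u_i$ to $v_j$ with probability $\Lambda(\gamma)/(r\pi_{u_i}\pi_{v_j})$, and no path with the remaining probability. The pairs that receive a path are the edges of a bipartite graph on $2M$ labels.

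Unconditionally, $(i,j)$ receives $\gamma$ with probability $\Lambda(\gamma)/r$, and two pairs with no common label are independent. So the expected number of edges is at least $M^2\delta/r$. The expected number of pairs of disjoint edges whose paths meet is at most $M^4\operatorname{int}(\Lambda)/r^2$. Delete one edge from each such pair. In the remaining graph, disjoint edges have disjoint paths.

This graph contains no subdivision of $K_h$ in which every edge is subdivided at least twice; the device of subdividing twice appears in [17]. Suppose that it did. For each branch vertex $y$, let $V_y\subseteq V$ be the union of the paths assigned to the edges of the subdivision at $y$. These sets are connected and pairwise disjoint. For two branch vertices $y,y'$, let $V_{yy'}$ be the union of the paths assigned to the inner edges of the subdivided edge $yy'$. It is connected, meets $V_y$ and $V_{y'}$, and is disjoint from all other sets of either kind. A shortest path from $V_y$ to $V_{y'}$ inside each $V_{yy'}$ then yields a $K_h$ minor of $G$, a contradiction.

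By Mader's theorem, the remaining graph has at most $2d_hM$ edges, for some $d_h\ge1$. Taking expectations,
$$\frac{M^2\delta}r-\frac{M^4\operatorname{int}(\Lambda)}{r^2}\le2d_hM .$$
The choice $M=\lceil4d_hr/\delta\rceil$ gives $\operatorname{int}(\Lambda)\ge\delta r/(2M^2)$, which proves (6).

**Step 3. Pairing the paths.**

Fix the routing $\Lambda$ of Step 1, with load $f$, and put $D=2/\zeta_h$. Consider symmetric weights $W(\gamma,\gamma')\ge0$, supported on pairs of paths that meet, such that
$$W(\gamma,\gamma')\le Dr\,\Lambda(\gamma)\Lambda(\gamma'),\qquad W(\gamma):=\sum_{\gamma'}W(\gamma,\gamma')\le\Lambda(\gamma).$$
Choose $W$ of maximal total mass, and let $U=\{\gamma:W(\gamma)<\Lambda(\gamma)\}$. By maximality, the first constraint is tight for every two paths of $U$ that meet. Hence $Dr\operatorname{int}(\Lambda|_U)\le1$, and (6) forces $\Lambda(U)<\delta$. So $W$ has mass at least $1-2\delta$.

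As long as some path has $0<W(\gamma)<\delta\Lambda(\gamma)$, set its row and column to zero. This removes mass at most $2\delta$ in total. The resulting symmetric $W$ has mass at least $1-4\delta$. With $R=Dr/\delta$, it satisfies
$$\frac{W(\gamma,\gamma')}{W(\gamma)}\le R\,\Lambda(\gamma')\quad\text{whenever }W(\gamma)>0. \tag{7}$$

For each pair in the support of $W$, fix a common node $z(\gamma,\gamma')=z(\gamma',\gamma)$. Let $m_s$ be the $W$-mass of the ordered pairs with $z(\gamma,\gamma')=s$. The hubs are the nodes with $m_s\ge\delta/n$. Their total weight is at least $1-5\delta=1-\varepsilon$.

**Step 4. A walk that spreads out from each hub.**

The walk travels along a path, switches to a crossing path, and doubles its range at each switch. Its states are the ordered pairs $(\gamma,\gamma')$ in the support of $W$. In such a state, its position is $z(\gamma,\gamma')$ and its *current path* is $\gamma$.

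For each $\gamma$ with $W(\gamma)>0$, partition $[0,1)$ into intervals $I_\gamma(\gamma')$ of lengths $W(\gamma,\gamma')/W(\gamma)$. Order them as the nodes $z(\gamma,\gamma')$ occur along $\gamma$, breaking ties arbitrarily. A *move of level $j\ge0$* from $(\gamma,\gamma')$ is defined as follows.

1. Choose $\xi$ uniformly in $I_\gamma(\gamma')$.
2. Choose $\xi'$ uniformly in the dyadic interval of length $2^{-j}$ containing $\xi$. Let $\gamma''$ be the path with $\xi'\in I_\gamma(\gamma'')$.
3. Travel along $\gamma$ to $z(\gamma,\gamma'')$ and enter the state $(\gamma'',\gamma)$.

Let $J=\lceil\log\max\{1,n/r\}\rceil$. The walk from hub $s$ starts in a state drawn from $W$ conditioned on position $s$. It makes moves of levels $J,J-1,\dots,0$. In a last move, of level $-1$, it travels along its current path to the starting node of that path. Let $\rho_s$ be the law of the final node, and let $F_j^s(e)$ be the probability that the move of level $j$ crosses $e$.

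We need one bound on $F_j^s$ that holds on average over the hubs, and one that holds for each hub.

*Average bound.* Suppose that the state is distributed according to the measure $W$. Given $\gamma$, the variable $\xi$ is then uniform on $[0,1)$, and hence so is $\xi'$. By symmetry of $W$, the new state is again distributed according to $W$.

An edge $e$ of $\gamma$ corresponds to a point of $[0,1]$ that separates the intervals before $e$ from those after it. The move crosses $e$ only if this point is interior to the chosen dyadic interval. Given $\gamma$, this has probability at most $2^{-j}$. The initial laws, weighted by $m_s$, sum to at most $W$, and $W(\gamma)\le\Lambda(\gamma)$. Therefore
$$\sum_sm_sF_j^s\le2^{-j}f\quad(-1\le j\le J),\qquad\sum_sm_s\rho_s\le\pi. \tag{8}$$

*Individual bound.* By (7), after a move of level $j+1$ from any state, the law of the current path is at most $2^{j+1}R\Lambda$. At the start, its law is at most $\Lambda/m_s\le(n/\delta)\Lambda\le2^JR\Lambda$. Therefore
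$$F_j^s\le2^{j+1}Rf\quad(-1\le j\le J),\qquad\rho_s\le R\pi. \tag{9}$$

Put $F^s=\sum_jF_j^s$. The expected signed edge crossings form a flow with divergence $e_s-\rho_s$ and absolute value at most $F^s$. By (8), $\sum_sm_sF^s\le4f$. By (9) and then (8), on every edge,
$$\sum_sm_s(F^s)^2\le2\sum_j\sum_sm_sF_j^s\sum_{i\le j}F_i^s\le2\sum_j(2^{-j}f)(2^{j+2}Rf)=8R(J+2)f^2 .$$
Thomson's principle now gives (H2) and (H3) with
$$N=R(J+2)\le C_hr\log(2+n/r),\qquad Q=16\,\mathcal D(f)\le C_hP_r .$$
Condition (H1) and the bound $\rho_s\le C_hr\pi$ follow from Step 3, (8) and (9). ∎

## Appendix D. Proofs of Proposition 8 and Corollary 9

*Proof of Proposition 8.* Root the tree at a centroid for $\pi$. Let $V_e$ be the set of nodes below the edge $e$, and put $y_e=k\pi(V_e)\le k/2$. Flows on a tree are unique, so
$$k^2\|\alpha-\pi\|^2=\sum_e\frac{(k\alpha(V_e)-y_e)^2}{\beta_e},\qquad k^2\mathcal K=\sum_e\frac{y_e(k-y_e)}{\beta_e}.$$

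Call $e$ light if $y_e\le1/2$. Move the mass of each node upwards across light edges as far as possible, and call the result $\pi'$. Then $\pi'(V_e)=0$ for light edges, and $\pi'(V_e)=\pi(V_e)$ for the others.

Now use systematic sampling [18]. Lay out intervals of lengths $k\pi'_v$ on $[0,k)$ in depth-first order. For $\xi$ uniform on $[0,1)$, let each of the points $\xi,\xi+1,\dots,\xi+k-1$ add the share $1/k$ to the node whose interval contains it.

For a light edge, $(k\alpha(V_e)-y_e)^2=y_e^2$. For any other edge, $k\alpha(V_e)$ has mean $y_e$ and takes at most two consecutive integer values, so the expected square is at most $1/4$. In both cases it is at most $y_e(k-y_e)/(2k-1)$. Summing over the edges proves the first claim.

For the second claim, take a star with $2k$ leaves, unit weights and $\pi$ uniform on the leaves. Then $\mathcal K=(2k-1)/(2k)$. At least $k$ leaves are not controllable, so $T_k\ge1/(4k)=\mathcal K/(4k-2)$. ∎

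*Proof of Corollary 9.* Let $S$ be a $2$-separator, and let $\phi_i$ be the restrictions of $u_S$ to the components of $G-S$, extended by zero. Each is supported on a set of mass at most $1/2$, so
$$\sum_v\pi_v\phi_i(v)^2\le2\operatorname{Var}_\pi(\phi_i)\le2t_{\rm rel}\,\mathcal E(\phi_i).$$
Summing over $i$ gives $T(S)^2\le\sum_v\pi_vu_S(v)^2\le2t_{\rm rel}T(S)$. Hence $P_2\le2t_{\rm rel}$.

By Proposition 7(b) with $r=2$, some hub has $\|e_s-\rho_s\|^2\le C_ht_{\rm rel}\log n$ and $\rho_s\le C_h\pi$. The second bound gives $((\rho_s-\pi)^T\phi)^2\le C_h\operatorname{Var}_\pi(\phi)$ for all $\phi$. Taking $\phi=L^+(\rho_s-\pi)$ yields $\|\rho_s-\pi\|^2\le C_ht_{\rm rel}$. Since $T(\{s\})=\|e_s-\pi\|^2$, the first claim follows.

On the $p\times p$ grid, $t_{\rm rel}=1/\lambda_{10}\le1/4$. The estimates of Section 6.3 and Lemma 10, with $k=q=2$, give $T_1\ge T_2\ge c\log p-C$. ∎
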